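\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Controllability and Finite Cost for State-Triggered\\ Linear Hybrid Systems: A Dichotomy}
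\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Kalman's theorem, the infinite-horizon linear quadratic regulator has finite cost whenever the pair $(A,B)$ is controllable. This work determines the types of actuation for which the theorem survives a linear reset triggered on a hyperplane. The reset is assumed to be invertible and trivially blocking, and the weights positive-definite.

The theorem survives if the resets are strongly actuated and $B$ has rank at least two. In this case, under a general position condition that is automatic for controllable pairs, a rank test is necessary and sufficient for approximate controllability to the guard. The remaining cases are strong actuation with one input, and weak actuation with any finite relative degree and any number of inputs. In each of them, both this controllability property and finiteness of the cost are undecidable. This holds for a fixed stable and controllable plant and a fixed guard, with only the reset matrix varying. For one strongly actuated input, 125 states suffice.
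\end{abstract}

\noindent\textbf{Keywords:} Hybrid systems, Linear quadratic regulator, Controllability, Undecidability

\section{Introduction}\label{sec:intro}
The steady-state theory of the linear quadratic regulator starts from a finiteness theorem. Let $Q$ and $R$ be positive-definite and consider
\begin{equation}\label{eq:cost}
V(x_0)=\inf_u\,\frac12\int_0^\infty\left(x^\top Qx+u^\top Ru\right)dt,\qquad x(0)=x_0,
\end{equation}
subject to $\dot x=Ax+Bu$. If $(A,B)$ is controllable, then $V$ is finite \cite{kalman}. The algebraic Riccati equation and the stabilizing feedback are both built on this fact.

Clark \cite{clark} studied the regulator for systems whose state is reset on meeting a hyperplane,
\begin{equation}\label{eq:system}
\begin{cases}
\dot x=Ax+Bu, & x\notin\Sigma,\\
x^+=Cx, & x\in\Sigma,
\end{cases}
\qquad \Sigma=\{x\in\R^n:\lambda^\top x=0\}.
\end{equation}
Two notions from that work are central here. The system is \emph{trivially blocking} if repeated resets move every nonzero state off the guard $\Sigma$. Its resets are \emph{strongly actuated} if $\lambda^\top B\neq0$ and \emph{weakly actuated} otherwise. Clark analyzed the co-state jump in both cases and observed that the Riccati method does not carry over. A more basic question remained: when is \eqref{eq:cost} finite for \eqref{eq:system}?

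The difficulty is that the guard cannot be crossed. The reset decides on which side the state lands, and the state stays on that side until the next reset. A controllable plant can be trapped in this way, and an uncontrollable one can be rescued; see \S\ref{sec:examples}.

Algebraic tests are known when the reset times are prescribed \cite{medina,possieri}, when the controller switches freely among linear systems \cite{sun}, and for continuous conewise linear systems, which have no resets \cite{camlibel}. Geometric tests for general hybrid systems are given in \cite{barbero}. On the negative side, undecidability and hardness results are known for discrete-time hybrid systems \cite{bt}, linear systems with constrained inputs \cite{fijalkow}, model predictive control \cite{lofberg}, and arbitrary switching \cite{switched}. These rely on several modes or on imposed constraints. System \eqref{eq:system} has one mode and an unconstrained input, and no result of either kind appears to have been known for the question above.

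Suppose that $C$ is invertible and the system is trivially blocking. Call the system \emph{guard-controllable} if every state off the guard can be steered to a dense subset of the guard. The contributions of this work are as follows.
\begin{itemize}
\item For strongly actuated resets with $\rank B\geq2$, guard-controllability is characterized by a rank test, provided that the controllable subspace of $(A,B)$ is in general position (Theorem \ref{thm:rank}). The test implies $V(x)\le K|x|^2$. Both general position and the test hold whenever $(A,B)$ is controllable.
\item For every other value of $\rank B\ge1$ and of the (finite) relative degree of the guard, guard-controllability and finiteness of $V$ are undecidable (Theorem \ref{thm:undecidable}). Here $A$, $B$, and $\lambda$ are fixed, $A$ is Hurwitz, and $(A,B)$ is controllable. Moreover, the finite values of the cost admit no computable bound.
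\end{itemize}
For controllable pairs this gives the following classification of the question ``is $V$ finite?''
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|cc}
 & $\rank B=1$ & $\rank B\ge2$\\ \hline
strongly actuated & undecidable & always finite\\
weakly actuated & undecidable & undecidable
\end{tabular}
\end{center}

The paper is laid out as follows. Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:rank} proves the rank test by converting \eqref{eq:system} into a switched linear system without sign constraints. Section \ref{sec:undecidable} treats the remaining cases by encoding Post's correspondence problem in the side on which the state lands. Examples are given in \S\ref{sec:examples} and conclusions in \S\ref{sec:conclusion}.

\section{Preliminaries on Linear Hybrid Control Systems}\label{sec:prelim}
The following is in force throughout.
\begin{ass}\label{ass:main}
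The dimension is $n\ge2$, the matrix $C$ is invertible, and the system is trivially blocking, i.e.
\begin{equation*}
\rank\left[\lambda,\ C^\top\lambda,\ \ldots,\ (C^\top)^{n-1}\lambda\right]=n.
\end{equation*}
\end{ass}
The rank condition says that $\Sigma$ contains no nonzero $C$-invariant subspace.

Controls are locally square integrable. A solution follows the differential equation until it touches $\Sigma$, at which time it is reset. If it touches the first beating set
\begin{equation*}
\Sigma_1=\{x\in\Sigma: Cx\in\Sigma\},
\end{equation*}
it is immediately reset again, and we say that it \emph{beats}. A maximal piece of continuous motion is a \emph{flight}. The \emph{height} $y=\lambda^\top x$ has a constant sign during a flight, called the \emph{side} of the flight.

A state is \emph{reached} if it occurs on a solution after finitely many resets. For $x_0\notin\Sigma$, the infimum in \eqref{eq:cost} is taken over solutions defined for all $t\geq0$. As in \cite{clark}, a solution which arrives at the origin, or whose resets accumulate there in finite time (Zeno), is continued by zero.

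\begin{definition}[Guard-controllability]
The system \eqref{eq:system} is \emph{guard-controllable} if, for each $x_0\notin\Sigma$, the points of $\Sigma$ that can be reached from $x_0$ are dense in $\Sigma$. It is guard-controllable \emph{in short time} if, for each $T>0$, this remains true using only times $t\le T$.
\end{definition}
Density is the natural requirement, since even under the hypotheses of Theorem \ref{thm:rank} some points of the guard may be unreachable (Example \ref{ex:zeno}).

\begin{definition}[Type]
The system has \emph{type} $(r,m)$ if $m=\rank B$ and $r$ is the least positive integer with $\lambda^\top A^{r-1}B\neq0$.
\end{definition}
The resets are strongly actuated exactly when $r=1$. Every system with $(A,B)$ controllable has a type.

\begin{definition}[Hybrid reachable space]
Let $\cK=\im[B,AB,\ldots,A^{n-1}B]$. The \emph{hybrid reachable space} is $\cR=\cR_n$, where
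\begin{equation*}
\cR_0=\im B,\qquad \cR_{k+1}=\cR_k+A\cR_k+C(\cR_k\cap\Sigma).
\end{equation*}
\end{definition}
Thus $\cR$ is the smallest $A$-invariant subspace which contains $\im B$ and satisfies $C(\cR\cap\Sigma)\subset\cR$. It contains $\cK$, and a solution that starts in $\cR$ never leaves it.

\section{Strongly Actuated Resets with Several Inputs}\label{sec:rank}
This section makes one further assumption.
\begin{ass}\label{ass:gp}
We have $\lambda^\top B\neq0$ and $\rank B\geq2$, and $\cK$ is in \emph{general position}:
\begin{equation}\label{eq:gp}
\cK\cap\Sigma\not\subset\Sigma_1,\qquad \cK\not\subset C\Sigma.
\end{equation}
\end{ass}
If $(A,B)$ is controllable, then \eqref{eq:gp} is automatic. Indeed, $\cK=\R^n$, and $\Sigma_1\neq\Sigma$ because $\Sigma$ is not $C$-invariant.

\subsection{Reduction to the Guard}
Choose $b\in\im B$ with $\lambda^\top b=1$ and let $\Pi=\mathrm{Id}-b\lambda^\top$ be the projection onto $\Sigma$ along $b$. Write $x=yb+z$ with $z\in\Sigma$, and set
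\begin{equation*}
A_0=\Pi A|_\Sigma,\qquad G=\Pi Ab,\qquad D=\Pi C|_\Sigma,\qquad c=\lambda^\top C|_\Sigma.
\end{equation*}
We have $\im B=\R b\oplus\cF_0$, where $\cF_0=\im B\cap\Sigma$ is nonzero because $\rank B\ge2$. After a linear feedback, the inputs are $\dot y\in\R$ and $v\in\cF_0$, and the system reads
\begin{equation*}
\begin{cases}
\dot z=A_0z+Gy+v, & y\neq0,\\
y^+=cz,\quad z^+=Dz, & y=0.
\end{cases}
\end{equation*}

Let $\cF$ be the smallest $A_0$-invariant subspace containing $\cF_0$. For a subspace $U\subset\Sigma$, the space $\R b\oplus U$ is $A$-invariant exactly when $G\in U$ and $A_0U\subset U$. It contains $CU$ exactly when $DU\subset U$. Consequently:
\begin{itemize}
\item $\cK':=\cK\cap\Sigma$ is the smallest $A_0$-invariant subspace containing $\cF_0$ and $G$;
\item $\cR':=\cR\cap\Sigma$ is the smallest subspace containing $\cK'$ that is invariant under both $A_0$ and $D$.
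\end{itemize}
Since $C=D$ on $\ker c$, Assumption \ref{ass:main} gives
\begin{equation}\label{eq:obs}
\ker c\ \text{ contains no nonzero $D$-invariant subspace.}
\end{equation}

The idea is to prescribe the height as a positive profile multiplied by its initial value. The requirement that the state stay on its side then holds automatically, and the motion depends linearly on the initial state.

\begin{lemma}\label{lem:flight}
For each $\tau>0$ there is a nonempty open subset $\cO_\tau$ of $\cK'$ with the following property. Given $(y,z)$ with $y\ne0$, a vector $g\in\cO_\tau$, and a vector $f\in\cF$, there is a flight of duration exactly $\tau$ from $(y,z)$ to the point
\begin{equation*}
e^{A_0\tau}z+yg+f\in\Sigma.
\end{equation*}
The formulas for the state and the control also make sense for $y=0$. As elements of $L^\infty$, they are linear in $(y,z,f)$, with coefficients continuous in $g$.
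\end{lemma}
\begin{proof}
Let
\begin{equation*}
L(\psi,v)=\int_0^\tau e^{A_0(\tau-t)}\left(G\psi(t)+v(t)\right)dt.
\end{equation*}
On smooth pairs $(\psi,v)$ with compact support in $(0,\tau)$, the range of $L$ is $\cK'$ and the range of $L(0,\cdot)$ is $\cF$. Using linear right inverses, choose such functions with
\begin{equation*}
L(\psi_g,v_g)=g-L(1-t/\tau,0),\qquad L(0,\tilde v_f)=f.
\end{equation*}
For $g$ in a small neighborhood $\cO_\tau$ of $L(1-t/\tau,0)$, the profile $\phi_g(t)=1-t/\tau+\psi_g(t)$ is positive on $[0,\tau)$ and vanishes at $\tau$. Use the height $y\phi_g(t)$ and the input $yv_g(t)+\tilde v_f(t)$.
\end{proof}

\subsection{Schedules}
A reset at $z\in\Sigma$ with $cz\neq0$, followed by one of these flights, ends at $Mz+f$, where
\begin{equation}\label{eq:step}
M=e^{A_0\tau}D+gc.
\end{equation}
Here $gc$ denotes the map $z\mapsto(cz)g$.

\begin{definition}[Steps and schedules]
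A \emph{step} of duration $\tau$ is an invertible map \eqref{eq:step} with $g\in\cO_\tau$. A \emph{schedule} is a finite sequence of steps $W=(M_1,\ldots,M_N)$. Its total duration is denoted by $|W|$, and
\begin{equation*}
\Phi_W=M_N\cdots M_1,\qquad U_W=\sum_{k=1}^N M_N\cdots M_{k+1}\cF.
\end{equation*}
\end{definition}
Every step preserves $\cR'$, so $U_W\subset\cR'$. The next proof uses the maximal dimension argument from the theory of switched linear systems \cite{sun}. The new point is that trivial blocking lets the two-sided input $f$ recover the directions generated by the one-sided input $Gy$.

\begin{proposition}\label{prop:schedule}
For every $T>0$ there is a schedule with $|W|<T$ and $U_W=\cR'$.
\end{proposition}
\begin{proof}
We first find $\rho\in\cK'$ such that $D+\rho c$ is invertible. If $D$ is invertible, take $\rho=0$. Otherwise, note that $\cK+C\Sigma=\R^n$ by \eqref{eq:gp}. Applying $\Pi$ gives $\cK'+D\Sigma=\Sigma$, so there is $\rho\in\cK'\setminus D\Sigma$. If $Dz+(cz)\rho=0$, then $cz=0$ and $Dz=0$. Hence $Cz=0$ and $z=0$.

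It follows that the polynomial $g\mapsto\det(e^{A_0\tau}D+gc)$ on $\cK'$ is nonzero at $g=e^{A_0\tau}\rho$. For each $\tau$, the vectors $g$ which give steps therefore form a nonempty open subset of $\cK'$.

Among schedules with $|W|<T$, choose one for which $\dim U_W$ is largest. If a schedule $W'$ is followed by $W$, the resulting space is $\Phi_WU_{W'}+U_W$. By maximality,
\begin{equation}\label{eq:maximal}
\Phi_WU_{W'}\subset U_W\qquad\text{whenever } |W'|<T-|W|.
\end{equation}
Let $\cU_\varepsilon$ be the sum of all $U_{W'}$ with $|W'|<\varepsilon$. These subspaces are nested, so they equal a fixed subspace $\cU$ for all small $\varepsilon$. As $\Phi_W$ is invertible, \eqref{eq:maximal} gives $\dim\cU\le\dim U_W$. It remains to show that $\cU\supset\cR'$.

We have $\cF\subset\cU$, so $\cU\neq\{0\}$. A step of duration less than $\varepsilon$ maps $\cU_\varepsilon$ into $\cU_{2\varepsilon}$. Hence, for all small $\tau>0$,
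\begin{equation}\label{eq:invariant}
(e^{A_0\tau}D+gc)\,\cU\subset\cU
\end{equation}
for $g$ in an open subset of $\cK'$. This condition is affine in $g$, so it holds for every $g\in\cK'$.

Taking $g=0$ and $\tau\to0$ shows that $D\cU\subset\cU$. By \eqref{eq:obs}, $c$ does not vanish on $\cU$. Subtracting the case $g=0$ from \eqref{eq:invariant} now gives $\cK'\subset\cU$. Thus the invertible map $D+\rho c$ sends $\cU$ onto itself, and \eqref{eq:invariant} with $g=e^{A_0\tau}\rho$ gives $e^{A_0\tau}\cU\subset\cU$. Therefore $\cU$ is also $A_0$-invariant, and so contains $\cR'$.
\end{proof}

\begin{lemma}\label{lem:steer}
Fix $\tau_0>0$ and a schedule with $U_W=\cR'$. There is a constant $K$ such that the following holds. Let $x_0=yb+z\notin\Sigma$, let $\varepsilon>0$, and let
\begin{equation*}
z^*\in\Phi_We^{A_0\tau_0}z+\cR'.
\end{equation*}
Then some solution from $x_0$ arrives, at time $\tau_0+|W|$, at a point of $\Sigma\setminus\Sigma_1$ within $\varepsilon$ of $z^*$. It does not beat, and it satisfies $|x(t)|+|u(t)|\le K(|x_0|+|z^*|)$.
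\end{lemma}
\begin{proof}
Let $(\tau_k,g_k)$ be the data of the steps of $W$, and fix $g_0\in\cO_{\tau_0}$. Consider the recursion
\begin{equation}\label{eq:recursion}
z_0=e^{A_0\tau_0}z+yg_0,\qquad z_k=e^{A_0\tau_k}Dz_{k-1}+(cz_{k-1})g_k+f_k.
\end{equation}
We have $z^*-\Phi_Wz_0\in\cR'=U_W$. We may therefore choose $f_1,\ldots,f_N\in\cF$, linearly in this vector, so that $z_N=z^*$. The states and controls given by the formulas of Lemma \ref{lem:flight} then obey a bound of the required form.

These formulas describe a solution of \eqref{eq:system} without beating as long as every $cz_k$ is nonzero. By \eqref{eq:gp}, $c$ does not vanish on $\cK'$. Since $y\neq0$, an arbitrarily small change of $g_0$ makes $cz_0\ne0$. Once $cz_{k-1}\neq0$, an arbitrarily small change of $g_k$ makes $cz_k\ne0$. Make these changes for $k=0,\ldots,N$ in turn. If they are small enough, continuity shows that $z_N$ moves by less than $\varepsilon$ and that the bound holds with $K$ increased by one.
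\end{proof}

\subsection{The Rank Test}
\begin{theorem}\label{thm:rank}
Under Assumptions \ref{ass:main} and \ref{ass:gp}, the following are equivalent.
\begin{enumerate}
\item The system \eqref{eq:system} is guard-controllable.
\item It is guard-controllable in short time.
\item $\dim\cR=n$.
\end{enumerate}
If they hold, there is a constant $K$ with $V(x)\le K|x|^2$ for all $x\notin\Sigma$. More generally, this bound holds whenever the map induced by $A$ on $\R^n/\cR$ is Hurwitz, and in particular whenever $(A,B)$ is stabilizable.
\end{theorem}
\begin{proof}
Clearly (2) implies (1). Solutions starting at $b$ remain in $\cR$, so (1) gives $\Sigma\subset\cR$ and hence (3). If (3) holds, then $\cR'=\Sigma$, and (2) follows from Proposition \ref{prop:schedule} and Lemma \ref{lem:steer}.

Suppose that $A$ is Hurwitz on $\R^n/\cR$. Equivalently, $A_0$ is Hurwitz on $\Sigma/\cR'$. Fix $W$ with $U_W=\cR'$. Since $\Phi_W$ preserves $\cR'$, the shortest vector $z^*$ in $\Phi_We^{A_0\tau_0}z+\cR'$ satisfies
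\begin{equation*}
|z^*|\le\|\Phi_W\|\operatorname{dist}\left(e^{A_0\tau_0}z,\cR'\right)\le\frac{|x_0|}{4\|C\|}
\end{equation*}
for every $x_0$, once $\tau_0$ is large enough. Apply Lemma \ref{lem:steer} with $\varepsilon=|x_0|/(4\|C\|)$. After the final reset, the state is off the guard and has norm at most $|x_0|/2$. This takes a fixed time and costs at most a fixed multiple of $|x_0|^2$. Repeating the procedure and summing a geometric series bounds $V$.
\end{proof}

Without controls, a trivially blocking system has no Zeno solutions \cite{clark}. With controls, Zeno solutions provide a route to the origin.

\begin{corollary}\label{cor:zeno}
Under Assumptions \ref{ass:main} and \ref{ass:gp}, suppose that $\dim\cR=n$. For every $x_0\notin\Sigma$ and $T>0$, some bounded control produces a Zeno solution from $x_0$ which converges to the origin by time $T$.
\end{corollary}
\begin{proof}
For $i\ge1$, choose the data of Lemma \ref{lem:steer} with total duration at most $2^{-i}T$, and let $K_i$ be the corresponding constant. At stage $i$, aim at $z^*=0$ so accurately that the state after the final reset has norm at most $2^{-i}/K_{i+1}$. Then $|x|+|u|\le2^{-i}$ throughout stage $i+1$.
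\end{proof}

\section{Undecidability of the Remaining Cases}\label{sec:undecidable}
In this section, either $(r,m)=(1,1)$, or $r\geq2$ and $m\geq1$.

The plant will contain a state $w$ with $\dot w=w+y$ which resets leave unchanged. If $y$ and $w$ are both positive, the only way to make $w$ decrease is to produce a reset that lands on the negative side. The controller is free to choose when resets occur, and its flight times will spell out a word. A negative landing will be possible only if this word solves a given instance of Post's correspondence problem.

\subsection{A Sign Problem for Matrix Products}
We use the following theorem of Neary \cite{neary}. No algorithm decides, given five pairs of words $(\mathsf s_i,\mathsf t_i)$ over a two-letter alphabet, whether
\begin{equation*}
\mathsf s_{j_1}\cdots\mathsf s_{j_l}=\mathsf t_{j_1}\cdots\mathsf t_{j_l}
\end{equation*}
for some nonempty sequence of indices.

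Let $\one=(1,\ldots,1)^\top\in\R^{30}$. Given invertible matrices $N_0,N_1\in\mathbb Q^{30\times30}$ and a rational row vector $\ell$, the \emph{score} of a binary word $(i_1,\ldots,i_k)$ is
\begin{equation*}
\ell N_{i_k}\cdots N_{i_1}\one.
\end{equation*}
Call $(N_0,N_1,\ell)$ an \emph{instance} if every score lies in $\{-1\}\cup[1,\infty)$ and the empty word has positive score. Let $k^*\in\{1,2,\ldots,\infty\}$ be the least length of a word of score $-1$. The following reduction is standard; see \cite{paterson,bc}.

\begin{lemma}\label{lem:sign}
No algorithm decides, given an instance, whether $k^*<\infty$.
\end{lemma}
\begin{proof}
There are only five choices for $j_1$, so Neary's problem remains undecidable if we require $j_1=1$. We may assume that $\mathsf s_1\neq\mathsf t_1$. Take the alphabet to be $\{1,2\}$ and let $[\mathsf s]$ be the value of $\mathsf s$ in base three. This value determines the word. Appending the $i$th pair acts on the two values by
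\begin{equation*}
(\alpha,\beta)\mapsto\left(3^{|\mathsf s_i|}\alpha+[\mathsf s_i],\ 3^{|\mathsf t_i|}\beta+[\mathsf t_i]\right).
\end{equation*}
This invertible affine map induces an invertible integer matrix $L_i$ acting on the vector $(1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2)$. The quantity $2(\alpha-\beta)^2-1$ is a linear function $\ell'$ of that vector.

On $(\R^6)^5$, let $N_0$ permute the five blocks cyclically, let $N_1=\diag(L_1,\ldots,L_5)$, and let $\ell=(\ell',\ldots,\ell')$. Start from the vector whose first block encodes $(\mathsf s_1,\mathsf t_1)$ and whose other blocks vanish. The scores are then exactly the values of $2(\alpha-\beta)^2-1$ over all index sequences with $j_1=1$. A rational change of basis turns the starting vector into $\one$.
\end{proof}

\subsection{The Plant}
Nothing in this subsection depends on the instance. Let
\begin{equation*}
z=(w,\zeta,\xi)\in\R\times\R^3\times\R^{120}.
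\end{equation*}
The \emph{register} $\xi$ will hold a matrix product. The \emph{timer} $\zeta$ will detect flights of the wrong duration.

Write $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)\in\R^4\otimes\R^{30}$, and call the four components \emph{slots}. Let $J\xi=(\xi_3,\xi_0,\xi_1,\xi_2)$. The register space is the orthogonal sum of sixty planes, with ordered bases
\begin{equation*}
\begin{array}{lll}
(1,1,1,1)\otimes e_{2l-1}, & (1,1,1,1)\otimes e_{2l}, & 1\le l\le15,\\
(1,0,-1,0)\otimes e_l, & (0,1,0,-1)\otimes e_l, & 1\le l\le30,\\
(1,-1,1,-1)\otimes e_{2l-1}, & (1,-1,1,-1)\otimes e_{2l}, & 1\le l\le15.
\end{array}
\end{equation*}
On the planes in these three rows, $J$ is a rotation by $0$, $\pi/2$, and $\pi$, respectively. Assign distinct positive integers to the sixty planes, congruent modulo $4$ to $0$, $1$, and $2$, respectively. Let $\Omega$ generate the rotation of each plane at its assigned angular speed. Then $\Omega$ is rational and skew-symmetric, its eigenvalues are simple and nonzero, and
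\begin{equation*}
e^{\Omega\pi/2}=J.
\end{equation*}
The vector $G_\xi=(\one,0,0,0)$ has a nonzero projection on every plane, so $(\Omega,G_\xi)$ is controllable.

For the timer, write $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ and set $\Theta\zeta=(0,-2\zeta_2,2\zeta_1)$ and $G_\zeta=(1,1,0)$. Then
\begin{equation*}
e^{\Theta t}G_\zeta=(1,\cos2t,\sin2t).
\end{equation*}
Define
\begin{equation*}
A_0=\diag\left(1,\ \Theta-\mathrm{Id},\ \Omega-2\,\mathrm{Id}\right),\qquad G=(1,G_\zeta,G_\xi).
\end{equation*}
The three blocks are controllable and have disjoint spectra, so $(A_0,G)$ is controllable. The plant is
\begin{equation}\label{eq:plant}
y^{(r)}=u_1,\qquad \dot\eta_j=u_j\quad(2\le j\le m),\qquad \dot z=A_0z+Gy,
\end{equation}
with guard $\Sigma=\{y=0\}$. Its state is $x=(y,q,z)$, where
\begin{equation*}
q=\left(\dot y,\ldots,y^{(r-1)},\eta_2,\ldots,\eta_m\right).
\end{equation*}
If $r\geq2$, then $q_1=\dot y$. If $(r,m)=(1,1)$, then $q$ is absent and $q_1$ is read as zero.

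The plant has type $(r,m)$ and dimension $n=123+r+m$, and it is controllable by the Hautus test. A rational linear feedback therefore makes $A$ Hurwitz. Feedback changes neither the type, nor the set of state trajectories, nor the finiteness of $V$. We may thus continue to compute with \eqref{eq:plant}.

\subsection{The Reset}
Fix an instance. Let $N_2=N_0^{-1}\diag(1,2,\ldots,30)N_1^{-1}$ and define
\begin{equation*}
E\xi=(N_0\xi_1,\ N_2\xi_2,\ N_1\xi_3,\ \xi_0),\qquad h\xi=\ell\xi_1+\ell\xi_3+\theta\,\one^\top\xi_0.
\end{equation*}
The eigenvalues of $E$ are the $120$ fourth roots of the numbers $1,\ldots,30$. An eigenvector belonging to a fourth root of $l$ can be normalized so that $\xi_0=e_l$. It is then annihilated by $h$ for at most one value of $\theta$. Using the Kalman rank test, choose an integer $0\le\theta\le120$ for which $(h,E)$ is observable.

For the timer, define
\begin{equation*}
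P\zeta=(5\zeta_0+2\zeta_1+\zeta_2,\ 3\zeta_0+\zeta_2,\ \zeta_2),\qquad p(\zeta)=\zeta_0+\zeta_1.
\end{equation*}
The eigenvalues of $P$ are $6,-1,1$, with eigenvectors $(2,1,0)$, $(1,-3,0)$, $(-3,1,10)$. None of these is annihilated by $p$.

Compute an integer $\Lambda\ge\max\{2,\ \|E\|,\ 2|h|\,\|\Omega\|\,|G_\xi|\}$, and set $\gamma=10^{13}$ and $\Gamma=2\Lambda^2\gamma$. Note that $\gamma>e^{9\pi}$. Let
\begin{equation*}
D=\diag(1,\ \Gamma P,\ \gamma E),\qquad cz=w+\Lambda^2p(\zeta)+h\xi.
\end{equation*}
Finally, let $S$ be the upper triangular Jordan block with eigenvalue $2$, acting on $q$. The reset is
\begin{equation}\label{eq:reset}
C(y,q,z)=\left(y-q_1+cz,\ Sq,\ Dz\right).
\end{equation}

\begin{lemma}\label{lem:nondegenerate}
The reset \eqref{eq:reset} satisfies Assumption \ref{ass:main}.
\end{lemma}
\begin{proof}
The matrix $C$ is block triangular with invertible diagonal blocks. If $\Sigma$ contained a nonzero invariant subspace, then $C$ would have a complex eigenvector $(0,q,z)$. The vector $(q,z)$ would be an eigenvector of $\diag(S,1,\Gamma P,\gamma E)$ with $cz=q_1$. The four blocks have disjoint spectra, since the eigenvalues of $\gamma E$ have moduli in $[\gamma,3\gamma]$ and $\Gamma\geq8\gamma$. The eigenvector would therefore lie in a single block. This is impossible, because $q_1$, $w$, $p$, and $h$ do not vanish on any eigenvector of their respective blocks.
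\end{proof}

\subsection{The Impulse Response}
For $\tau=(\tau_0,\ldots,\tau_k)\in[0,\infty)^{k+1}$, write $|\tau|=\tau_0+\cdots+\tau_k$ and let
\begin{equation*}
Z(\tau)=e^{A_0\tau_k}D\cdots De^{A_0\tau_1}De^{A_0\tau_0}G.
\end{equation*}
This is the response of $z$ to a unit impulse in $y$ across $k$ resets. In components,
\begin{equation}\label{eq:Z}
Z(\tau)=\left(e^{|\tau|},\ e^{-|\tau|}\Gamma^k\zeta^k,\ e^{-2|\tau|}\gamma^k\xi^k\right),
\end{equation}
where
\begin{equation*}
\zeta^k=e^{\Theta\tau_k}P\cdots Pe^{\Theta\tau_0}G_\zeta,\qquad \xi^k=e^{\Omega\tau_k}E\cdots Ee^{\Omega\tau_0}G_\xi.
\end{equation*}
Call $\tau$ \emph{legal} if each $\tau_j$ is an odd multiple of $\pi/2$.

\begin{lemma}\label{lem:legal}
If $\tau$ is legal, then $s=h\xi^k$ is the score of a word of length $k$, and
\begin{equation}\label{eq:legal}
cZ(\tau)=e^{|\tau|}+e^{-2|\tau|}\gamma^ks.
\end{equation}
Every word of length $k$ arises from a legal $\tau$ with all $\tau_j\in\{\pi/2,3\pi/2\}$, and initial segments of $\tau$ give the initial segments of the word.
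\end{lemma}
\begin{proof}
A legal flight moves the content of an even slot to an odd slot. The choice between $\pi/2$ and $3\pi/2$ selects either odd slot. There $h$ applies $\ell$ to the content. The map $E$ then returns it to an even slot, multiplied by $N_0$ if it came from slot $1$ and by $N_1$ if it came from slot $3$. For the timer, $P(1,-1,0)=3G_\zeta$ gives $\zeta^k=3^k(1,-1,0)$, so that $p(\zeta^k)=0$.
\end{proof}

The controller is not obliged to use legal times. The timer ensures that it gains nothing from other choices. Consider the cone
\begin{equation*}
\cL=\left\{\zeta:\zeta_0\geq\sqrt{\zeta_1^2+\zeta_2^2}\right\}.
\end{equation*}
It is preserved by $e^{\Theta t}$, and $p\geq0$ on it.

\begin{lemma}\label{lem:timer}
For $\zeta\in\cL$,
\begin{equation}\label{eq:cone}
P\zeta\in\zeta_0\,G_\zeta+p(\zeta)\,(1,0,0)+\cL.
\end{equation}
Consequently, for every $\tau$,
\begin{equation*}
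\zeta^k\in\cL,\qquad \zeta^k_0\geq1,\qquad p(\zeta^k)\geq2\sum_{j=0}^k\cos^2\tau_j.
\end{equation*}
\end{lemma}
\begin{proof}
Subtracting the first two terms of \eqref{eq:cone} from $P\zeta$ leaves $(a+p,a,\zeta_2)$, where $a=2\zeta_0+\zeta_2\geq\zeta_0$ and $p=p(\zeta)$. This vector lies in $\cL$ because
\begin{equation*}
\zeta_2^2\le(\zeta_0-\zeta_1)p\le2ap\le(a+p)^2-a^2.
\end{equation*}
The remaining claims follow by induction on $k$, since $e^{\Theta t}$ fixes $(1,0,0)$ and $p(e^{\Theta t}G_\zeta)=2\cos^2t$.
\end{proof}

\begin{lemma}\label{lem:positive}
If $|\tau|\le k^*$, then $cZ(\tau)\geq e^{|\tau|}$.
\end{lemma}
\begin{proof}
Round each $\tau_j$ to a nearest positive odd multiple $\tau_j'$ of $\pi/2$. Then $|\tau_j-\tau_j'|\le2|\cos\tau_j|$. Let $s$ be the score associated with $\tau'$ by Lemma \ref{lem:legal}. Since $\Omega$ is skew-symmetric, replacing the times one by one gives
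\begin{equation*}
|h\xi^k-s|\le|h|\,\|E\|^k\|\Omega\|\,|G_\xi|\sum_{j=0}^k|\tau_j-\tau_j'|\le\delta,\qquad \delta:=\Lambda^{k+1}\sum_{j=0}^k|\cos\tau_j|.
\end{equation*}
By Cauchy--Schwarz, the bound $k+1\le2^k$, and Lemma \ref{lem:timer},
\begin{equation*}
2\delta^2\le\Lambda^2(2\Lambda^2)^kp(\zeta^k).
\end{equation*}
Substituting into \eqref{eq:Z} and using $e^{-|\tau|}\geq e^{-2|\tau|}$, we find
\begin{equation*}
cZ(\tau)-e^{|\tau|}\geq e^{-2|\tau|}\gamma^k\left(2\delta^2-\delta+s\right).
\end{equation*}
The right side can be negative only if $s=-1$ and $\delta<1$. The first condition forces $k\geq k^*$. The second forces $|\cos\tau_j|<1/2$, and hence $\tau_j>1$, for every $j$. Together they give $|\tau|>k^*$.
\end{proof}

\subsection{Trapping and Escape}
Let $\mathcal P$ be the convex cone generated by $\{e^{A_0t}G:0\le t\le1\}$. It has nonempty interior because $(A_0,G)$ is controllable, and $w>0$ on its interior. The open set
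\begin{equation*}
\cX=\{(y,q,z):y>0,\ z\in\operatorname{int}\mathcal P\}
\end{equation*}
does not depend on the instance.

\begin{proposition}\label{prop:trap}
For any control, a solution starting in $\cX$ satisfies $y\geq0$ and $w(t)\geq e^tw(0)$ at every state that it reaches at a time $t\le k^*-1$.
\end{proposition}
\begin{proof}
We use induction on the number of resets. Suppose that all flights so far were on the positive side, and that the current one ends at time $t\le k^*-1$. By variation of constants, $z(t)$ is a superposition, with nonnegative weights, of vectors $Z(\tau)$ with $|\tau|\le t+1$. The $w$-component of $Z(\tau)$ is $e^{|\tau|}$, so Lemma \ref{lem:positive} gives $cz(t)\geq w(t)$.

We also have $w(t)\geq e^tw(0)>0$, because $\dot w=w+y$ and resets fix $w$. The guard is approached from above, so $q_1(t)\le0$. Thus $y^+=cz-q_1>0$, and the next flight is on the positive side.
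\end{proof}

For the converse, we first work with impulses and then approximate them. An \emph{ideal flight} on side $\sigma=\pm1$, of duration $T>0$, is a map
\begin{equation}\label{eq:ideal}
z\mapsto e^{A_0T}\Big(z+\sigma\sum_i a_ie^{-A_0t_i}G\Big),
\end{equation}
where the sum is finite, $a_i\geq0$, and $t_i\in[0,T]$. An \emph{ideal path} is a finite sequence of ideal flights joined as follows. If a flight other than the last ends at $z$, then $cz\neq0$, and the next flight starts at $Dz$ on side $\sgn(cz)$.

\begin{lemma}\label{lem:ideal}
Let $y\neq0$. Suppose that an ideal path starts at $z$ on side $\sgn y$ and ends at $z^*$ on side $\sigma$. If $r\geq2$, let $q^*$ be any vector with $\sigma q_1^*<0$. Then from $(y,q,z)$ one can reach states $(0,q^*,z')$ with $z'$ arbitrarily close to $z^*$, using piecewise smooth controls.
\end{lemma}
\begin{proof}
During a flight, $y$ and the $\eta_j$ may be any smooth functions with the correct initial derivatives, as long as $y$ does not vanish before the end. Consider one ideal flight. Choose a smooth height with the prescribed derivatives at both ends, with sign $\sigma$ on $[0,T)$, and with arbitrarily small integral. This is compatible with the terminal data because $\sigma q_1^*<0$ when $r\ge2$. Add narrow bumps of sign $\sigma$ and area $a_i$, supported in $(0,T)$ near the times $t_i$. The resulting value of $z(T)$ approximates \eqref{eq:ideal}.

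At each intermediate reset, take the terminal value of $q$ to be small. Then $y^+=cz-q_1$ has the sign required by the ideal path, and the construction can be repeated.
\end{proof}

\begin{proposition}\label{prop:escape}
If $k^*<\infty$, then $V$ is finite on $\R^n\setminus\Sigma$ and the system is guard-controllable.
\end{proposition}
\begin{proof}
\emph{Changing sides.} Let $k=k^*\geq1$. By Lemma \ref{lem:legal}, choose a legal $\tau=(\tau_0,\ldots,\tau_k)$ of score $-1$ with all $\tau_j\le3\pi/2$. Then $3|\tau|\le9\pi k$, so
\begin{equation}\label{eq:gamma}
\gamma^k>e^{3|\tau|}.
\end{equation}
By \eqref{eq:legal}, we have $cZ(\tau)<0$, while $cZ(\tau_0,\ldots,\tau_j)>0$ for $j<k$. Perturb $\tau_k$ slightly, so that $\cos\tau_k\ne0$ and all these strict inequalities persist.

Let $(y,q,z)$ be any state off the guard. By the symmetry $x\mapsto-x$, we may assume that $y>0$. Consider the ideal path with durations $\tau_0,\ldots,\tau_k$ and a single impulse of size $a$ at time zero. As $a\to\infty$, its $j$th flight ends at $aZ(\tau_0,\ldots,\tau_j)+O(1)$. For large $a$, all these flights are therefore on the positive side. The last one ends with $cz<0<w$, so the following flight is on the negative side and starts from
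\begin{equation}\label{eq:landing}
a\,DZ(\tau)+O(1).
\end{equation}

\emph{Finite cost.} Apply Lemma \ref{lem:ideal} with $q^*$ small, and then reset once. This reaches a state with $y<0<w$. Restart the clock there. Choose a smooth height $y(t)<0$ on $[0,\infty)$, with the correct initial derivatives, which is a multiple of $e^{-t}$ for large $t$ and satisfies
\begin{equation*}
\int_0^\infty e^{-t}y(t)\,dt=-w(0).
\end{equation*}
No further reset occurs, and $w(t)=-\int_t^\infty e^{t-s}y(s)\,ds$ decays exponentially. So do $\zeta$ and $\xi$, whose blocks of $A_0$ are Hurwitz. The $\eta_j$ can be steered to zero directly. Hence the cost is finite.

\emph{Controllability.} Let $\mathcal P_-$ be the convex cone generated by $\{e^{-A_0t}G:t\geq0\}$. We claim that $\bar z=DZ(\tau)$ is an interior point of $\mathcal P_-$. Write $\bar z=(\bar w,\bar\zeta,\bar\xi)$, so that
\begin{equation*}
\bar w=e^{|\tau|},\qquad \bar\zeta=e^{-|\tau|}\Gamma^{k+1}P\zeta^k.
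\end{equation*}
By Lemma \ref{lem:timer}, $\zeta^k_0\ge1$ and $p(\zeta^k)>0$. By \eqref{eq:gamma}, $e^{-|\tau|}\Gamma^{k+1}>\bar w$. Therefore \eqref{eq:cone} gives
\begin{equation}\label{eq:interior}
\bar\zeta-\bar wG_\zeta\in\operatorname{int}\cL.
\end{equation}
Let $\varphi=(\varphi_w,\varphi_\zeta,\varphi_\xi)$ be a nonzero linear functional which is nonnegative on $\mathcal P_-$. That is,
\begin{equation*}
e^{-t}\varphi_w+e^{t}\varphi_\zeta\left(e^{-\Theta t}G_\zeta\right)+e^{2t}\varphi_\xi\left(e^{-\Omega t}G_\xi\right)\geq0\qquad(t\geq0).
\end{equation*}
The coefficient of $e^{2t}$ is $2\pi$-periodic. Letting $t\to\infty$ along translates by $2\pi$ shows that it is nonnegative. It has mean zero, so it vanishes identically, and controllability of $(\Omega,G_\xi)$ gives $\varphi_\xi=0$. The same limit then shows that the coefficient of $e^t$ is nonnegative, which means that $\varphi_\zeta\geq0$ on $\cL$. Now
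\begin{equation*}
\varphi(\bar z)=\bar w\,\varphi(G)+\varphi_\zeta(\bar\zeta-\bar wG_\zeta),
\end{equation*}
and both terms are nonnegative. If $\varphi_\zeta\neq0$, the second term is positive by \eqref{eq:interior}. Otherwise $\varphi(G)=\varphi_w\ne0$ and the first is positive. Thus $\varphi(\bar z)>0$ for every such $\varphi$, and the claim follows from the supporting hyperplane theorem.

Finitely many generators of $\mathcal P_-$ already generate a neighborhood of $\bar z$. Say that they have $t_i\in[0,T]$. Given any $z^*$, for large $a$ the vector \eqref{eq:landing} minus $e^{-A_0T}z^*$ is a nonnegative combination of these generators. By \eqref{eq:ideal}, an ideal flight on the negative side then ends exactly at $z^*$.

To end on the positive side instead, prolong this last flight by the first flight of the same construction with all signs reversed. Thus ideal paths reach every $z^*$ from either side. By Lemma \ref{lem:ideal}, a dense subset of $\Sigma$ is reachable.
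\end{proof}

\subsection{The Dichotomy}
\begin{theorem}\label{thm:undecidable}
Let $(r,m)=(1,1)$, or let $r\geq2$ and $m\geq1$. In dimension $n=123+r+m$ there are rational $A$, $B$, $\lambda$ of type $(r,m)$, with $A$ Hurwitz and $(A,B)$ controllable, and a nonempty open set $\cX\subset\R^n\setminus\Sigma$, with the following property. Fix positive-definite $Q,R$ and a state $x_0\in\cX$. For rational matrices $C$ satisfying Assumption \ref{ass:main}, each of these questions is undecidable.
\begin{enumerate}
\item Is the system \eqref{eq:system} guard-controllable?
\item Is $V$ finite on $\R^n\setminus\Sigma$?
\item Is $V(x_0)$ finite?
\end{enumerate}
Moreover, no computable function of $C$ bounds $V(x_0)$ for all those $C$ for which it is finite.
\end{theorem}
\begin{proof}
The reset \eqref{eq:reset} is computable from the instance, and it satisfies Assumption \ref{ass:main} by Lemma \ref{lem:nondegenerate}. If $k^*<\infty$, all three answers are yes by Proposition \ref{prop:escape}.

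If $k^*=\infty$, Proposition \ref{prop:trap} shows that $w(t)\geq e^tw(0)>0$ along every solution from $x_0$. Such a solution never enters $\{w<0\}$ and cannot approach the origin, even through Zeno. If it exists for all time, its cost is infinite. All three answers are then no, and undecidability follows from Lemma \ref{lem:sign}.

For finite $k^*$, Proposition \ref{prop:trap} gives $V(x_0)\geq\kappa(k^*-1)$, where $\kappa>0$ depends only on $Q$ and $x_0$. A computable bound on $V(x_0)$ would give a computable bound on $k^*$. A finite search would then decide whether $k^*<\infty$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Fix $r,m\geq1$. Consider the rational systems of type $(r,m)$ which satisfy Assumption \ref{ass:main} and have $(A,B)$ controllable. If $r=1$ and $m\geq2$, all of them are guard-controllable and have finite cost. Otherwise, both properties are undecidable on this class.
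\end{corollary}

\begin{remark}
Solvability of an algebraic Riccati equation or of a linear matrix inequality is a first-order statement about real numbers, and is therefore decidable \cite{tarski}. In the cases covered by Theorem \ref{thm:undecidable}, finiteness of $V$ is thus not equivalent to the solvability of any finite system of polynomial equations and inequalities with rational coefficients that can be computed from the data.
\end{remark}

\section{Examples}\label{sec:examples}
In each example the guard is $\{y=0\}$ and Assumption \ref{ass:main} holds.

\begin{example}[A controllable plant that is trapped]
Let $\epsilon=\pm1$ and
\begin{equation*}
\dot y=u,\quad \dot w=w+y,\qquad C(y,w)=(y+\epsilon w,\ w).
\end{equation*}
If $\epsilon=1$, solutions starting with $y,w>0$ keep $y\geq0$ and have infinite cost. If $\epsilon=-1$, every reset at a nonzero state lands in $\{yw<0\}$, and the cost is finite as in Proposition \ref{prop:escape}. Section \ref{sec:undecidable} replaces the sign $\epsilon$ by the outcome of an unbounded search.
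\end{example}

\begin{example}[An unstabilizable plant that is rescued]\label{ex:rescue}
Let
\begin{equation*}
\dot y=u_1,\quad \dot\eta=u_2,\quad \dot w=w,\qquad C(y,\eta,w)=(\eta,\ w,\ y+\eta).
\end{equation*}
The pair $(A,B)$ is not stabilizable. Here $\cK=\{w=0\}$, $\Sigma_1=\{y=\eta=0\}$, and $C\Sigma=\{w=y\}$, so \eqref{eq:gp} holds. Since $C(0,1,0)=(1,0,1)$, we have $\cR=\R^3$. The cost is finite by Theorem \ref{thm:rank}.
\end{example}

\begin{example}[Zeno can be the only route to the origin]\label{ex:zeno}
In Example \ref{ex:rescue}, replace $\dot w=w$ by $\dot w=y$. The plant is now controllable. Start with $y=w=1$. Every flight begins with $w=y\neq0$, so $|w|$ increases during it. As $C$ is invertible, the origin cannot be reached with finitely many resets. By Corollary \ref{cor:zeno}, Zeno solutions converge to it in arbitrarily short time.
\end{example}

\begin{example}[Beating can defeat the rank test]\label{ex:beating}
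Let
\begin{equation*}
\dot y=u_1,\quad \dot z_1=u_2,\quad \dot z_2=\dot z_3=0,\qquad C(y,z_1,z_2,z_3)=(y+z_3,\ z_3,\ z_1,\ z_2).
\end{equation*}
Then $\cR=\R^4$, but $\cK\cap\Sigma\subset\Sigma_1$. A flight in $\cK=\{z_2=z_3=0\}$ ends at a point $(0,s,0,0)$. This point is carried through $(0,0,s,0)$ and $(0,0,0,s)$ to $(s,s,0,0)\in\cK$, with no time for the control to act. Only three lines of the guard can be reached from $\cK$. General position therefore cannot be dropped from Theorem \ref{thm:rank}.
\end{example}

\section{Conclusions and Future Work}\label{sec:conclusion}
The distinction between strong and weak actuation was introduced in \cite{clark} to count solutions of the co-state jump condition. Together with the number of inputs, it also governs the infinite-horizon problem. For invertible, trivially blocking resets, Kalman's finiteness theorem holds under strong actuation with at least two inputs. For every other type it fails, and no algorithm can replace it. Three questions remain.
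\begin{enumerate}
\item The dimension in Theorem \ref{thm:undecidable} has not been optimized, and the resets used there are special. It would be useful to know the dimensions in which finiteness is decidable, and whether it is decidable for generic resets.
\item When general position fails, a test for guard-controllability must account for forced beating, as in Example \ref{ex:beating}.
\item Theorem \ref{thm:rank} bounds the infimum \eqref{eq:cost} but does not show that it is attained. The existence and structure of optimal feedback are not addressed here.
\end{enumerate}

\end{document}
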